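# Exact scalarization of systems of vector quasi-equilibrium problems with closed dominance relations on compact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study systems of quasi-equilibrium problems on compact convex subsets of locally convex spaces, in which each agent seeks an undominated point for a relation with closed graph. The relations need not be complete or transitive, and their strict parts need not be open. We assume convex upper sections, a condition on line segments, and σ-compactness of the strict parts, which is automatic if the joint strategy set is metrizable. We construct continuous quasiconvex scalar problems that detect every feasible strict improvement. The solution set of the system is exactly the union of their solution sets, and so it is nonempty. For closed convex preorders on metrizable sets, the segment condition is also necessary, both for the scalar representation and for a general existence theorem. As applications, we obtain efficient solutions of vector quasi-equilibrium and quasi-saddle point problems for closed pointed moving cones in metrizable spaces, under cone convexity or explicit quasiconvexity, and we study programs with such constraints.

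**Keywords** Vector quasi-equilibrium problem · Efficient solution · Scalarization · Incomplete preference · Quasi-saddle point · Equilibrium constraint

## 1 Introduction

Let $X$ be a compact convex set and let $f:X\times X\to\mathbb R$ vanish on the diagonal. The equilibrium problem [5] asks for $\bar x$ with $f(\bar x,u)\ge0$ for all $u\in X$. If $f$ is continuous and quasiconvex in $u$, existence is classical, even for systems with moving constraints [9, 12]. We ask when problems with partially ordered outcomes can be reduced to this scalar case.

Let $I$ be any index set. For $i\in I$, let $X_i$ be a nonempty compact convex subset of a locally convex space, and put $X=\prod_i X_i$. Let $K_i:X\multimap X_i$ be continuous with nonempty closed convex values. Let $Z_i$ be a topological vector space, $C_i:X\multimap Z_i$ a cone-valued map, and $g_i:X\times X_i\multimap Z_i$. Let $\succeq_{i,x}$ be a reflexive relation on $X_i$, depending on $x\in X$, with strict part $\succ_{i,x}$. We consider three problems.

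Find $\bar x\in X$ such that, for each $i$, we have $\bar x_i\in K_i(\bar x)$ and

**(I)** $g_i(\bar x,u)\cap(-C_i(\bar x)\setminus\{0\})=\emptyset$ for all $u\in K_i(\bar x)$; or

**(II)** $g_i(\bar x,u)\not\subseteq -C_i(\bar x)\setminus\{0\}$ for all $u\in K_i(\bar x)$; or

**(III)** no $u\in K_i(\bar x)$ satisfies $u\succ_{i,\bar x}\bar x_i$.

Lin and Hsu [19] study such systems with two other notions of solution. Their ideal solutions, with $g_i\subseteq C_i$, are obtained under a quasiconvexity condition that excludes even the linear map $u\mapsto(u,-u)$. Their weak solutions, like those of [1], use $\operatorname{int}C_i$ in place of $C_i\setminus\{0\}$ and may be dominated. Problems (I) and (II) ask for efficient solutions, which lie between the two.

The difficulty is that efficiency does not pass to limits. Suppose that one agent is indifferent among all $\theta\in[0,1]$ and another minimizes $(y,-\theta y)$ over $y\in[0,1]$. The solution set is
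$$\{(\theta,y):\theta>0\}\cup\{(0,0)\},\tag{1}$$
which is not closed. Thus neither the KKM theorem nor finite-dimensional approximation applies directly; see also [14].

Efficient solutions are usually obtained from a positive weighted sum that is assumed to be convex or quasiconvex [2, 4, 8, 24], or under additional openness or monotonicity assumptions [13]. For (III), Debreu [9] assumes complete preferences, while Shafer and Sonnenschein [23] assume open strict preferences. Neither covers closed incomplete preorders, because a nontrivial closed preorder with open strict part on a connected space is complete [21]. Levin's theorem [18] gives continuous strictly increasing utilities, but not quasiconcave ones.

Our results are as follows.

- Theorem 3.1 inserts an open set with convex sections between a σ-compact set of improvements and an open set whose sections are star-shaped about them. The improvements must lie in a closed set with convex sections.
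- Theorem 3.2 deduces exact scalarization and existence, in any dimension and for any index set. It applies to (III) if the relations have closed graphs, convex upper sections and σ-compact strict parts, and satisfy the segment condition (S) of Sect. 2. Transitivity is not needed.
- Theorem 3.3 shows that, for a closed convex preorder on a metrizable compact convex set, (S) is equivalent to a scalar representation. It is also equivalent to solvability of all metrizable closed-graph systems built from that preorder and complete convex ones.
- Section 4 treats (I) and (II) for continuous compact-valued maps, under convexity in $u$ and a sign condition on the diagonal. The spaces $Z_i$ are metrizable, and the cones are pointed with closed graph. No interior point is needed, nor, in the cone-convex cases, any continuous linear functional.

The idea of enlarging a preference to an open convex one is due to Borglin and Keiding [6], who assume that such a majorant exists. Here it is constructed. The representation of preferences by bifunctions goes back to Shafer [22]. Lemma 3.1 is an outer approximation of a familiar kind, cf. [15]. The last step of Theorem 3.1 is Urysohn's construction with convex level sets, cf. [17].

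## 2 Preliminaries

All spaces are Hausdorff and all vector spaces are real. A multivalued map is identified with its graph, so that $A(t)=\{y:(t,y)\in A\}$ for $A\subseteq T\times Y$. It is *continuous* if it is upper and lower semicontinuous. It is *fibre-convex* if every $A(t)$ is convex, possibly empty. The sets $X_i$, $X$ and the maps $K_i$ are as in Sect. 1. Unless stated otherwise, $Y$ is a nonempty compact convex subset of a locally convex space.

**Definition 2.1** Subsets $R,N$ of $Y$ form a *star pair* if $R$ is convex and $[a,u]\subseteq N$ whenever $a\in N$ and $u\in R\cap N$.

**Definition 2.2** Let $\succeq$ be a reflexive relation on $Y$. Write $u\succ w$ if $u\succeq w$ and $w\not\succeq u$. The relation is *convex* if every set $\{u:u\succeq w\}$ is convex, and it is a *preorder* if it is transitive. We use two conditions.

**(S)** If $u\succ w$ and $w\not\succeq a$, then $w\not\succeq z$ for all $z\in[a,u]$.

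**(B)** If $w\in[a,u]$ and $u\succ w$, then $w\succeq a$.

Condition (B) says that if a move along a line is a strict improvement, then a move in the opposite direction is a weak loss.

**Definition 2.3** A family $f=(f_i)$ of continuous functions $f_i:X\times X_i\to\mathbb R$ is *admissible* if $f_i(x,\cdot)$ is quasiconvex and $f_i(x,x_i)=0$ for all $i$ and $x$. Put
$$\operatorname{Sol}(f)=\{x\in X: x_i\in K_i(x)\text{ and }f_i(x,u)\ge0\text{ for all }i\in I,\ u\in K_i(x)\}.$$

**Theorem 2.1** [12] *An upper semicontinuous map $Y\multimap Y$ with nonempty closed convex values has a fixed point.*

If $f$ is admissible, Berge's theorem [3] shows that
$$B_f(x)=\prod_i\operatorname*{argmin}_{u\in K_i(x)}f_i(x,u)$$
is such a map on $X$. Its fixed point set is $\operatorname{Sol}(f)$. Hence $\operatorname{Sol}(f)$ is nonempty and compact.

**Theorem 2.2** [11, 20] *Let $\succeq$ be a closed preorder on a compact space, and let $w\not\succeq a$. There is a continuous real function $h$ with $h(a)>h(w)$ such that $u\succeq v$ implies $h(u)\ge h(v)$.*

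**Theorem 2.3** [10, Sect. 6.1] *Let $F_0,F_1$ be closed subsets of a compact space $F$. If no component of $F$ meets both, then $F$ is the disjoint union of closed sets $H_0\supseteq F_0$ and $H_1\supseteq F_1$.*

**Theorem 2.4** [16] *Let $I$ be finite and let each $X_i$ be a nonempty compact convex subset of a normed space. Let $\Phi_i\subseteq X\times X$ be open, fibre-convex and disjoint from the diagonal. Then there is $\bar x\in X$ for which no nonempty $J\subseteq I$ has a strategy $u_J\in\prod_{j\in J}X_j$ with $(u_J,v)\in\Phi_j(\bar x)$ for all $j\in J$ and all $v\in\prod_{i\notin J}X_i$.*

**Lemma 2.1** *Let $R,N$ be a star pair, with $R$ closed and $N$ open in $Y$. If $A\subseteq R\cap N$ is compact, then $\overline{\operatorname{co}}A\subseteq R\cap N$.*

*Proof* The set $R\cap N$ is convex by Definition 2.1. Each $u\in A$ has a closed convex neighborhood $V_u$ with $V_u\cap Y\subseteq N$. Finitely many of the compact convex sets $V_u\cap R$ cover $A$. The convex hull of their union is compact and lies in $R\cap N$. □

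**Lemma 2.2** *For a preorder, (S) and (B) are equivalent. Every complete convex preorder satisfies them.*

*Proof* Taking $z=w$ in (S) gives (B). Conversely, assume (B), and suppose that $u\succ w\succeq z$ with $z\in[a,u]$. Then $u\succ z$, so $z\succeq a$ and hence $w\succeq a$. This proves (S).

If a complete convex preorder violated (B), we would have $a\succ w$ and $u\succ w$ with $w\in[a,u]$. Convexity gives $w\succeq b$, where $b$ is the worse of $a$ and $u$. This is a contradiction. □

**Lemma 2.3** *Let $g:T\multimap Z$ be continuous with compact values, and let $H\subseteq T\times Z$ be closed. Then $\{t:g(t)\subseteq H(t)\}$ and $\{t:g(t)\cap H(t)\ne\emptyset\}$ are closed.*

*Proof* If $p\in g(t)\setminus H(t)$, a product neighborhood of $(t,p)$ misses $H$. Lower semicontinuity gives $g(s)\not\subseteq H(s)$ for $s$ near $t$. If $g(t)\cap H(t)=\emptyset$, a product neighborhood of the compact set $\{t\}\times g(t)$ misses $H$. Upper semicontinuity gives $g(s)\cap H(s)=\emptyset$ for $s$ near $t$. □

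## 3 The scalarization and existence results for systems with closed dominance relations

In the next two statements, $T$ is a compact space and interiors are taken in $T\times Y$.

**Lemma 3.1** *Let $\Gamma\subseteq T\times Y$ be compact and $O\subseteq T\times Y$ open. Suppose that $\overline{\operatorname{co}}\,\Gamma(t)\subseteq O(t)$ for all $t$. Then there is a compact fibre-convex set $\Psi\subseteq O$ with $\Gamma\subseteq\operatorname{int}\Psi$.*

*Proof* Fix $t$ and put $Q=\overline{\operatorname{co}}\,\Gamma(t)$, a compact and possibly empty set. There are an open neighborhood $U'$ of $t$ and a closed convex neighborhood $V$ of $0$ such that
$$U'\times H\subseteq O,\qquad\text{where } H=(Q+V)\cap Y.$$
The set $H$ is compact and convex, and its interior $H^\circ$ relative to $Y$ contains $Q$. Since $\Gamma$ is compact, $\{s:\Gamma(s)\subseteq H^\circ\}$ is open, and it contains $t$. Choose an open set $U\ni t$ whose closure lies in this set and in $U'$.

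Take finitely many such pairs $(U_k,H_k)$ with $\bigcup_kU_k=T$, and put
$$\Psi=\{(s,y):y\in H_k\text{ whenever }s\in U_k\},$$
$$\Phi=\{(s,y):y\in H_k^\circ\text{ whenever }s\in\overline{U_k}\}.$$
Then $\Psi$ is closed, fibre-convex and contained in $O$. The set $\Phi$ is open, and $\Gamma\subseteq\Phi\subseteq\Psi$. □

**Theorem 3.1** *Let $R,N,P,L\subseteq T\times Y$. Suppose that*

1. *$R$ is closed, $N$ is open, and $R(t),N(t)$ form a star pair for each $t$;*
2. *$P\subseteq R\cap N$ is σ-compact;*
3. *$L\subseteq N$ is compact and fibre-convex.*

*Then there is a continuous function $\psi:T\times Y\to[0,1]$, quasiconcave in its second argument, which is positive on $P\cup L$ and zero outside $N$.*

*Proof* Write $P=\bigcup_{n\ge1}P_n$ with $P_n$ compact. For each rational $r\in(0,1]$ we construct a compact fibre-convex set $\Psi_r\subseteq N$ such that
$$\Psi_1=L,\qquad P_n\subseteq\Psi_{1/(n+1)},\qquad \Psi_s\subseteq\operatorname{int}\Psi_r\ \text{ if } r<s.\tag{2}$$

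Put $\Psi_1=L$ and suppose that $\Psi_{1/n}$ has been chosen. Fix $t$. By Lemma 2.1,
$$Q=\overline{\operatorname{co}}\,P_n(t)\subseteq R(t)\cap N(t).$$
The sets $\Psi_{1/n}(t)$ and $Q$ are compact and convex. So the convex hull of their union is compact, and it consists of these two sets and the segments joining them. By the star property it lies in $N(t)$. Lemma 3.1 therefore applies to $\Gamma=\Psi_{1/n}\cup P_n$ and $O=N$, and it gives $\Psi_{1/(n+1)}$.

Now enumerate the remaining rationals in $(0,1)$. When $r$ is reached, there are nearest indices $r'<r<r''$ that have already been treated. Define $\Psi_r$ by Lemma 3.1 with $\Gamma=\Psi_{r''}$ and $O=\operatorname{int}\Psi_{r'}$. This gives (2).

Put $\psi(p)=\sup\{r:p\in\Psi_r\}$, with $\sup\emptyset=0$. By (2),
$$\{\psi>c\}=\bigcup_{r>c}\operatorname{int}\Psi_r\quad(0\le c<1),\qquad \{\psi\ge c\}=\bigcap_{r<c}\Psi_r\quad(0<c\le1).$$
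The first sets are open, and the second are closed and fibre-convex. Thus $\psi$ is continuous and quasiconcave in its second argument. Finally, $\{\psi>0\}=\bigcup_r\Psi_r$ contains $P\cup L$ and is contained in $N$. □

For each $i\in I$, let $R_i,N_i,P_i\subseteq X\times X_i$ satisfy the following hypotheses.

**(H1)** $R_i$ is closed and $N_i$ is open.

**(H2)** For each $x$, the sets $R_i(x),N_i(x)$ form a star pair, and $x_i\notin N_i(x)$.

**(H3)** $P_i\subseteq R_i\cap N_i$, and $P_i$ is σ-compact.

The set of equilibria is
$$\mathcal E=\{x\in X:x_i\in K_i(x)\text{ and }P_i(x)\cap K_i(x)=\emptyset\text{ for all }i\}.$$
Call an admissible family $f$ *compatible* if each $f_i$ is negative on $P_i\cap K_i$ and zero outside $N_i$.

**Theorem 3.2** *Assume (H1)–(H3). For every compact set $F\subseteq\mathcal E$, possibly empty, there is a compatible family $f$ with $F\subseteq\operatorname{Sol}(f)$. Consequently,*
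$$\mathcal E=\bigcup_{f\text{ compatible}}\operatorname{Sol}(f)\neq\emptyset.$$

*Proof* Put $N_i'=N_i\setminus(F\times X_i)$ and $P_i'=P_i\cap K_i$. The set $N_i'$ is open. Each section $N_i'(x)$ is either $N_i(x)$ or empty, so it forms a star pair with $R_i(x)$. The set $P_i'$ is σ-compact because $K_i$ has closed graph. It lies in $R_i\cap N_i'$ because $F\subseteq\mathcal E$.

Apply Theorem 3.1 to $R_i,N_i',P_i'$ with $T=X$, $Y=X_i$ and $L=\emptyset$, and put $f_i=-\psi_i$. Since $x_i\notin N_i(x)$, we have $f_i(x,x_i)=0$. So $f$ is compatible. Each $f_i$ vanishes on $F\times X_i$, and hence $F\subseteq\operatorname{Sol}(f)$.

For any compatible $f$, the definitions give $\operatorname{Sol}(f)\subseteq\mathcal E$, and $\operatorname{Sol}(f)\ne\emptyset$ by Theorem 2.1. □

**Corollary 3.1** *For each $i$, suppose that*

1. *$\{(x,u,w):u\succeq_{i,x}w\}$ is closed;*
2. *each $\succeq_{i,x}$ is convex and satisfies (S);*
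3. *$\{(x,u):u\succ_{i,x}x_i\}$ is σ-compact.*

*Then (III) has a solution, and Theorem 3.2 describes its solution set. Condition 3 is automatic if $X$ is metrizable.*

*Proof* Take
$$R_i(x)=\{u:u\succeq_{i,x}x_i\},\qquad N_i(x)=\{u:x_i\not\succeq_{i,x}u\},\qquad P_i=R_i\cap N_i.$$
Then (H1)–(H3) hold. If $X$ is metrizable, $P_i$ is open in the compact metrizable space $R_i$ and is therefore σ-compact. □

The metrizable case includes countably many agents who use mixed strategies on compact metric spaces. Since Theorem 3.1 acts on the preferences themselves, it also applies to cooperative solutions.

**Corollary 3.2** *Let $I$ be finite and $X$ metrizable. For each $i$, let $\succeq_i$ be a closed convex reflexive relation on $X$ satisfying (S). Then the α-core is nonempty: there is $\bar x$ for which no nonempty $J\subseteq I$ has a strategy $u_J$ with $(u_J,v)\succ_j\bar x$ for all $j\in J$ and all $v$.*

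*Proof* Apply Theorem 3.1 with $T=Y=X$, $R(x)=\{u:u\succeq_i x\}$, $N(x)=\{u:x\not\succeq_i u\}$, $P=R\cap N$ and $L=\emptyset$. The set $\Phi_i=\{\psi_i>0\}$ is open, fibre-convex and disjoint from the diagonal. It contains every $(x,u)$ with $u\succ_i x$. Each $X_i$ embeds affinely in $\ell^2$ by a suitably scaled separating sequence of continuous affine functions. Theorem 2.4 now applies. □

Although limits of equilibria need not be equilibria, the set $\mathcal E$ as a whole is stable.

**Corollary 3.3** *Assume (H1)–(H3), and let $O\supseteq\mathcal E$ be open. There are a finite set $J\subseteq I$ and compact sets $L_j\subseteq N_j$, $j\in J$, with the following property. Every system $(\tilde R_i,\tilde N_i,\tilde P_i)$ with the same constraints that satisfies (H1)–(H3), and has $L_j\subseteq\tilde N_j$ for $j\in J$, has an equilibrium in $O$.*

*Proof* Let $f$ be compatible. The functions $m_i(x)=\min_{u\in K_i(x)}f_i(x,u)$ are continuous. The compact set
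$$D=\{x\notin O:x_i\in K_i(x)\text{ for all }i\}$$
misses $\operatorname{Sol}(f)$. So there are a finite $J$ and $\varepsilon>0$ such that the sets $\{m_j<-\varepsilon\}$, $j\in J$, cover $D$. Put $L_j=\{f_j\le-\varepsilon\}$, a compact fibre-convex subset of $N_j$.

Apply Theorem 3.1 to the new system, with $L=L_j$ for $j\in J$ and $L=\emptyset$ otherwise. We obtain a family $\tilde f$, compatible with that system, such that $\tilde f_j<0$ on $L_j$. The nonempty set $\operatorname{Sol}(\tilde f)$ misses $D$, so it lies in $O$. □

For convex preorders, the segment condition cannot be weakened.

**Theorem 3.3** *Let $Y$ be metrizable and let $\succeq$ be a closed convex preorder on $Y$. The following are equivalent.*

*(a) $\succeq$ satisfies (B).*

*(b) There is a nonempty family $\mathcal F$ of continuous functions $Y\times Y\to[0,1]$, quasiconcave in the second argument, such that*
$$u\succ w\iff\psi(w,u)>0\ \text{ for all }\psi\in\mathcal F,$$
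$$w\succeq u\iff\psi(w,u)=0\ \text{ for all }\psi\in\mathcal F.$$

*(c) Problem (III) has a solution whenever $X$ is metrizable, condition 1 of Corollary 3.1 holds, and each $\succeq_{i,x}$ is either a complete convex preorder or the restriction of $\succeq$ to $X_i\subseteq Y$.*

*Proof* (a)⇒(b). Put $R(w)=\{u:u\succeq w\}$, $N(w)=\{u:w\not\succeq u\}$ and $P=R\cap N$. Let $\mathcal F$ consist of all continuous $\psi:Y\times Y\to[0,1]$ that are quasiconcave in the second argument, positive on $P$ and zero outside $N$. By Lemma 2.2 and Theorem 3.1, $\mathcal F$ is nonempty. Taking $L=\{(w,u)\}$ for $(w,u)\in N$ proves the second equivalence.

For the first, let $(w,u)\notin P$. If $u\in R(w)$, then $(w,u)\notin N$ and every $\psi\in\mathcal F$ vanishes there. Otherwise choose an open half-space $H\supseteq R(w)$ with $u\notin H$, and remove the closed set $\{w\}\times(Y\setminus H)$ from $N$. The hypotheses of Theorem 3.1 persist, and we obtain $\psi\in\mathcal F$ with $\psi(w,u)=0$.

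(b)⇒(a). Suppose that $w\in[a,u]$, $u\succ w$ and $w\not\succeq a$. Some $\psi(w,\cdot)$ is positive at both $a$ and $u$, hence at $w$. This contradicts $w\succeq w$.

(a)⇒(c). Apply Lemma 2.2 and Corollary 3.1.

(c)⇒(a). Suppose that (B) fails at $a,w,u$. Identify $[a,u]$ with $[0,1]$, so that $a=0$, $u=1$ and $w=c\in(0,1)$. Then $c\not\succeq0$ and $1\succ c$. Theorem 2.2 gives continuous $\succeq$-increasing functions $h,h'$ with $h(0)>h(c)$ and $h'(1)>h'(c)$. Put
$$h_0(y)=\min_{[0,y]}h,\qquad h_1(y)=\min_{[y,1]}h'.$$
These functions are continuous and monotone on $[0,1]$, so they represent complete convex preorders. The maximizers of $h_0$ lie in $[0,c)$, and those of $h_1$ lie in $(c,1]$.

Both functions are $\succeq$-increasing. Indeed, let $v\succeq y$. If $v\le y$, then $h_0(v)\ge h_0(y)$. If $v>y$, convexity of $\succeq$ gives $h\ge h(y)$ on $[y,v]$, so $h_0(v)=h_0(y)$. The argument for $h_1$ is symmetric.

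Let two agents choose $y,\theta\in[0,1]$, with no further constraints. The first uses $\succeq$ if $0<\theta<1$, and the preorder represented by $h_\theta$ if $\theta\in\{0,1\}$. The latter two preorders contain $\succeq$, so the graph is closed. The second agent maximizes $\theta(c-y)$.

At a solution, $y<c$ would force $\theta=1$ and then $y>c$. Likewise, $y>c$ would force $\theta=0$ and then $y<c$. Finally, $y=c$ is dominated for every $\theta$. So there is no solution, contrary to (c). □

The first example below shows that bifunctions cannot be replaced by utility functions. The second shows that convexity cannot be dropped from Corollary 3.1.

**Example 3.1** Let $Y$ be a tetrahedron. Join each vertex to a relative interior point of the opposite face. For points in general position, the four segments are disjoint. Let $u\succeq w$ if $u=w$, or if both lie on one of these segments and $u$ is nearer to its vertex. This is a closed convex partial order satisfying (B), so Theorem 3.3(b) holds. However, a quasiconcave function on $Y$ attains its minimum at a vertex. Hence no quasiconcave function is strictly increasing for $\succ$.

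**Example 3.2** Let $X$ be the metrizable weak* compact set of probability measures on $\Delta=\{0,1\}^{\mathbb N}$. Write $[t]_n$ for the set of sequences that share the first $n$ digits of $t$. The function
$$W(x,t)=\sum_{n\ge1}2^{-n}x([t]_n)$$
is continuous, so $M(x)=\operatorname{argmin}_\Delta W(x,\cdot)$ has closed graph and nonempty values.

No $t\in M(x)$ is an atom of $x$. Indeed, if $x(\{t\})=m>0$, choose $n$ with $x([t]_{n-1}\setminus[t]_n)<m$. Changing the $n$th digit of $t$ preserves the first $n-1$ terms of $W(x,t)$ and strictly decreases all the others.

Take one agent with $K(x)=X$. Let $u\succeq_xw$ if $u=w$, or if $w=x$ and $u=\delta_t$ for some $t\in M(x)$. These are partial orders with jointly closed graph. They satisfy (B), because $x\in[a,\delta_t]$ and $x(\{t\})=0$ force $a=x$. Yet every $x$ is dominated for $\succeq_x$, so (III) has no solution.

## 4 Applications to systems of vector quasi-equilibrium problems and systems of quasi-saddle point problems

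Let $C$ be a convex cone in $Z$. A map $g:Y\multimap Z$ is *lower $C$-convex* if, for all $a,u\in Y$ and $\lambda\in[0,1]$,
$$\lambda g(a)+(1-\lambda)g(u)\subseteq g(\lambda a+(1-\lambda)u)+C.$$
It is *upper $C$-convex* if
$$g(\lambda a+(1-\lambda)u)\subseteq\lambda g(a)+(1-\lambda)g(u)-C.$$
These classes contain the concave and the convex multivalued maps of [19], respectively. For single-valued maps, both mean $C$-convexity.

A real function $\phi$ is *explicitly quasiconvex* if it is quasiconvex and $\phi(a)<\phi(u)$ implies $\phi<\phi(u)$ on $[a,u)$. A single-valued $g$ is *explicitly $C$-quasiconvex* if there is a set $\Lambda$ of linear functionals such that $C=\{z:\ell(z)\ge0\text{ for all }\ell\in\Lambda\}$ and each $\ell\circ g$, $\ell\in\Lambda$, is explicitly quasiconvex.

In this section, $Z_i$ is a topological vector space with a compatible metric $d_i$. The map $C_i$ has closed graph, and each $C_i(x)$ is a convex cone with $C_i(x)\cap-C_i(x)=\{0\}$. The map $g_i$ is continuous with nonempty compact values. The maps
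$$H_{i,n}(x)=\{z\in-C_i(x):d_i(z,0)\ge1/n\}$$
have closed graphs, and $\bigcup_nH_{i,n}(x)=-C_i(x)\setminus\{0\}$.

**Theorem 4.1** *For each $i$ and $x$, suppose that*

1. *$g_i(x,x_i)\subseteq C_i(x)$;*
2. *$g_i(x,\cdot)$ is lower $C_i(x)$-convex, or is single-valued and explicitly $C_i(x)$-quasiconvex.*

*Then (I) has a solution, and Theorem 3.2 describes its solution set.*

*Proof* Put
$$R_i(x)=\{u:g_i(x,u)\cap-C_i(x)\ne\emptyset\},\qquad N_i(x)=\{u:g_i(x,u)\not\subseteq C_i(x)\},$$
$$P_i(x)=\bigcup_n\{u:g_i(x,u)\cap H_{i,n}(x)\ne\emptyset\}.$$
Lemma 2.3 and pointedness give (H1) and (H3), and cond 1 gives $x_i\notin N_i(x)$.

Fix $i,x$ and omit them from the notation. Let $u\in R$, $a\in X_i$, $0<\lambda\le1$ and $z=\lambda a+(1-\lambda)u$. For (H2), it suffices to show that $a\in R$ implies $z\in R$, and that $a\in N$ implies $z\in N$.

Suppose that $g$ is lower $C$-convex, and take $q\in g(u)\cap-C$. For each $p\in g(a)$ there is $c\in C$ such that $r=\lambda p+(1-\lambda)q-c$ lies in $g(z)$. Thus $\lambda p-r\in C$. If $p\in-C$, then $r\in-C$. If $p\notin C$, then $r\notin C$. This proves both implications.

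Suppose that $g$ is explicitly $C$-quasiconvex. Then $R=\bigcap_{\ell\in\Lambda}\{\ell\circ g\le0\}$ is convex. If $a\in N$, some $\ell\in\Lambda$ has $\ell(g(a))<0$, while $\ell(g(u))\le0$. Hence $\ell(g(z))<0$ and $z\in N$.

Theorem 3.2 now applies. □

**Theorem 4.2** *For each $i$ and $x$, suppose that $g_i(x,x_i)\cap C_i(x)\ne\emptyset$ and that $g_i(x,\cdot)$ is upper $C_i(x)$-convex. Then (II) has a solution, and Theorem 3.2 describes its solution set.*

*Proof* Put
$$R_i(x)=\{u:g_i(x,u)\subseteq-C_i(x)\},\qquad N_i(x)=\{u:g_i(x,u)\cap C_i(x)=\emptyset\},$$
$$P_i(x)=\bigcup_n\{u:g_i(x,u)\subseteq H_{i,n}(x)\}.$$
Since $g_i$ has compact values, $u\in P_i(x)$ exactly when $g_i(x,u)\subseteq-C_i(x)\setminus\{0\}$. As before, (H1) and (H3) hold and $x_i\notin N_i(x)$.

Take $u,a,\lambda,z$ as in the preceding proof. For every $r\in g(z)$ there is $p\in g(a)$ with $\lambda p-r\in C$. Hence $a\in R$ implies $z\in R$, and $a\in N$ implies $z\in N$. So (H2) holds and Theorem 3.2 applies. □

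*Remark 4.1* In these theorems, $I$ is arbitrary and $X$ need not be metrizable. No convexity in $x$ is required of $g_i$ or $C_i$, and $\Lambda$ may depend on $x$ in any way. The cone-convex cases allow $Z_i=L^p[0,1]$ with $0<p<1$, whose dual is trivial. If $X_i$ is only closed and convex and $K_i$ is a compact map, as in [19], existence still follows when the ambient spaces are quasi-complete. One replaces $X_i$ by $\overline{\operatorname{co}}\,K_i(X)$.

Now let $Y_i$ be further nonempty compact convex subsets of locally convex spaces, and put $Y=\prod_iY_i$. Let $K_i:X\times Y\multimap X_i$ and $K_i'\colon X\times Y\multimap Y_i$ be continuous with nonempty closed convex values. Let $C_i$ be as above, but defined on $X\times Y$.

**Theorem 4.3** *For each $i$, let $\varphi_i:X_i\times Y_i\to Z_i$ be continuous. Suppose that for every $(x,y)$, each of $\varphi_i(\cdot,y_i)$ and $-\varphi_i(x_i,\cdot)$ is $C_i(x,y)$-convex or explicitly $C_i(x,y)$-quasiconvex. Then there is $(\bar x,\bar y)$ such that, for each $i$, we have $\bar x_i\in K_i(\bar x,\bar y)$, $\bar y_i\in K_i'(\bar x,\bar y)$ and*
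$$\varphi_i(u,\bar y_i)-\varphi_i(\bar x_i,\bar y_i)\notin-C_i(\bar x,\bar y)\setminus\{0\}\quad\text{for all }u\in K_i(\bar x,\bar y),$$
$$\varphi_i(\bar x_i,\bar y_i)-\varphi_i(\bar x_i,v)\notin-C_i(\bar x,\bar y)\setminus\{0\}\quad\text{for all }v\in K_i'(\bar x,\bar y).$$

*Proof* Apply Theorem 4.1 to two copies of $I$, with the maps $\varphi_i(u,y_i)-\varphi_i(x_i,y_i)$ and $\varphi_i(x_i,y_i)-\varphi_i(x_i,v)$. □

**Example 4.1** The word "explicitly" cannot be omitted. On $[-1,1]\times[0,1]$, with $C=\mathbb R^2_+$, put
$$\varphi(x,y)=\bigl(y\min\{x,0\},\ (1-y)\min\{-x,0\}\bigr).$$
Both components are quasiconvex in $x$ and affine in $y$. Every efficient reply of the minimizer is $-1$ or $1$. But $x=-1$ forces $y=0$, which forces $x=1$. Likewise, $x=1$ forces $y=1$, which forces $x=-1$. So there is no efficient saddle point.

## 5 Applications to mathematical programs with equilibrium constraint

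Let $\Theta$ be a nonempty compact convex subset of a locally convex space. Let $K_i,R_i,N_i,P_i$ now depend on $(\theta,x)\in\Theta\times X$. Assume the standing conditions on $K_i$ and (H1)–(H3), jointly in $(\theta,x)$. Define $\mathcal E\subseteq\Theta\times X$, compatible families, $\operatorname{Sol}(f)$ and $B_f$ accordingly. The proof of Theorem 3.2, with $T=\Theta\times X$, gives
$$\mathcal E=\bigcup_{f\text{ compatible}}\operatorname{Sol}(f),\qquad \operatorname{Sol}(f)=\{(\theta,x):x\in B_f(\theta,x)\},\tag{3}$$
and shows that compatible families exist.

Let $A:\Theta\times X\multimap\Theta$ be upper semicontinuous with nonempty closed convex values, and let $h:\Theta\times X\to\mathbb R$ be lower semicontinuous. Consider

**(MPEC)** minimize $h(\theta,x)$ subject to $\theta\in A(\theta,x)$ and $(\theta,x)\in\mathcal E$.

Let (MPEC$_f$) be the same problem with $\operatorname{Sol}(f)$ in place of $\mathcal E$.

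**Theorem 5.1** *Under these assumptions, (MPEC$_f$) has an optimal solution for every compatible $f$, and this point is feasible for (MPEC). Moreover,*
$$\inf(\mathrm{MPEC})=\inf_{f\text{ compatible}}\ \min(\mathrm{MPEC}_f),$$
*and every optimal solution of (MPEC) solves (MPEC$_f$) for some compatible $f$.*

*Proof* The feasible set of (MPEC$_f$) is the fixed point set of $A\times B_f$. It is compact, and it is nonempty by Theorem 2.1. So $h$ attains its minimum there. By (3), the union of these feasible sets is the feasible set of (MPEC). The remaining assertions follow. □

*Remark 5.1* The infimum in (MPEC) itself need not be attained. Take the set (1), with $A\equiv[0,1]$ and $h(\theta,y)=\theta-y$.

The last theorem gives feasibility under a nonconvex equality constraint. For continuous single-valued maps, the underlying continuation principle is due to Browder [7].

**Theorem 5.2** *Under the same assumptions, let $\Theta=[0,1]$. Then $\mathcal E$ contains a compact connected set that meets both $\{0\}\times X$ and $\{1\}\times X$. In particular, let $c:\Theta\times X\to\mathbb R$ be continuous, with $c\le0$ on $\mathcal E\cap(\{0\}\times X)$ and $c\ge0$ on $\mathcal E\cap(\{1\}\times X)$. Then $c$ vanishes at a point of $\mathcal E$.*

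*Proof* Take a compatible $f$, and put $F=\operatorname{Sol}(f)$ and $F_k=F\cap(\{k\}\times X)$ for $k=0,1$. Suppose that no component of $F$ meets both $F_0$ and $F_1$. Take $H_0,H_1$ from Theorem 2.3, and a continuous $\tau:\Theta\times X\to[0,1]$ equal to $1$ on $H_0$ and to $0$ on $H_1$.

By Theorem 2.1, the map $(\theta,x)\mapsto\{\tau(\theta,x)\}\times B_f(\theta,x)$ has a fixed point, which belongs to $F$. If this point lies in $H_0$, then $\theta=1$ and it lies in $H_1$. If it lies in $H_1$, then $\theta=0$ and it lies in $H_0$. Both are impossible.

Hence some component of $F$ meets $F_0$ and $F_1$. It is compact and connected, and the intermediate value theorem gives a zero of $c$ on it. □
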